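# Offline Reinforcement Learning from Trajectories of Perturbed Sources: Tight Bounds under Target Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) from randomly perturbed copies of a target Markov decision process (MDP) has been analyzed under coverage conditions on the realized sources. For horizon $H$ and accuracy $\varepsilon$, the published bounds on the number of sources are $\Omega(H^2/\varepsilon^2)$ and $\tilde O(H^4/\varepsilon^2)$. This work studies tabular trajectory data under the standard condition that the behavior policies cover an optimal policy *on the target*. For independently perturbed transitions, we determine the minimax suboptimality up to a logarithmic factor. The obstruction is that trajectories within a source coalesce. Even with constant coverage, state probabilities of order at most $1/S$ on $S\gtrsim H$ states, and unlimited data per source, $\tilde\Theta(H^4/\varepsilon^2)$ sources are necessary and sufficient in the worst case. If the behavior policies give no action probability above $1-\eta$, where $\eta\le1/2$, this becomes $\tilde\Theta(H^3\min\{H,1/\eta\}/\varepsilon^2)$. Randomizing actions therefore substitutes for collecting more sources. Finally, if perturbations may be dependent within a step, each source is worth only one trajectory in the worst case.

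## 1 Introduction

Offline datasets often come from many related environments. Anonymous (n.d.) modeled these as $L$ random perturbations of a target MDP and proposed the HetPEVI algorithm. When every source covers the optimal policy, the loss due to having finitely many sources was placed between $\sqrt{H^2/L}$ and $\sqrt{H^4/L}$, and the gap was left open. The related results of Shi et al. (2023) have the same gap, with $L$ replaced by the least number $L^\dagger$ of sources covering a state-action pair that the optimal policy visits.

Both works measure coverage inside the realized sources. With trajectory data, such coverage is a random event, because the perturbations decide where trajectories go. A behavior policy that explores the target well may explore each source poorly. This work asks how many sources are needed when coverage is assumed only on the target. The contributions are as follows.

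- **A lower bound caused by coalescence.** Suppose the behavior policies, run on the target, have coverage coefficient $C$ and give each state probability at most $\kappa$. Suppose they also give each action probability at most $1-\eta$. In the worst case, the $K$ trajectories of a source are then worth only
$$K_{\rm eff}:=\min\Big\{K,\ \max\Big\{1,\frac1{\kappa\tau}\Big\}\Big\},\qquad \tau:=\min\{H,1/\eta\},\tag{1}$$
target trajectories. This holds for $C\ge10$, $\kappa\ge4/S$, $\eta\le1/2$, $S\ge8$ and $H\ge16$. In particular, under target coverage the term $\sqrt{H^4/L}$ cannot be improved.

- **A matching upper bound.** A variant of HetPEVI attains $\tilde O(\sqrt{CSH^3/(LK_{\rm eff})})$ without knowing $C$, $\kappa$ or $\eta$. The main tool is a second-moment inequality that limits coalescence in every MDP with independent perturbations.

- **A separation between perturbation models.** If perturbations may be dependent within a step, as in Shi et al. (2023), the same bounds hold with $K_{\rm eff}=1$.

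The lower bounds concern trajectory data with target coverage. They do not hold if every realized source is assumed to cover the optimal policy (Remark 3).

**Related Works.** Pessimism for a single source was analyzed by Jin et al. (2021), Rashidinejad et al. (2021) and Xie et al. (2021). Li et al. (2022) obtained the optimal rate at all accuracies. Our algorithm applies their two-fold subsampling to whole sources. Rare failures as a hard instance, and the total-variance argument, are standard (Azar et al., 2013).

Deterministic instances of a stochastic environment appear in Ng & Jordan (2000) and Bertran et al. (2020). The latter index the randomness by action sequences, whereas here trajectories that meet at a state share it. Xu et al. (2026) study multiple sources with a robust objective.

The mixing phase of our construction is the Wright–Fisher ancestral process (Kingman, 1982). For coalescing random walks, density decay is classical (Bramson & Griffeath, 1980). Benjamini et al. (2016) used the voter-model martingale to bound occupation probabilities below by $1/(1+Dt)$ on graphs of maximum degree $D$. Lemma 4 uses a weighted form of that martingale and adds a telescoping estimate for randomized actions.

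## 2 Problem Formulation

**Preliminaries of RL.** The target is an episodic MDP $\mathcal M=(H,\mathcal S,\mathcal A,\mathbb P,r)$ with $S$ states, $A$ actions, step-dependent transitions, rewards in $[0,1]$ and initial distribution $\xi$. Policies are Markov and may be randomized. We write $V_h^\pi,Q_h^\pi$ for value functions on the target. The occupancy of a deterministic optimal policy $\pi^*$ is $d_h^*(s,a)$.

### 2.1 The Learning Target and Offline Datasets

An output policy $\hat\pi$ is evaluated by $\mathrm{Gap}(\hat\pi):=\mathbb E_{s\sim\xi}[V_1^*(s)-V_1^{\hat\pi}(s)]$.

Source $l\in[L]$ is an MDP $\mathcal M_l=(H,\mathcal S,\mathcal A,\mathbb P_l,r_l)$ with rewards in $[0,1]$. Its behavior policy $\rho_l$ and initial distribution $\xi_l$ are fixed before the sources are drawn. Given the sources, $K$ trajectories are sampled independently from each one. The agent knows which source produced each trajectory.

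Let $D_{h,l}$ be the step-$h$ occupancy of $(\rho_l,\xi_l)$ on $\mathcal M_l$, and let $\mu_{h,l}$ be its occupancy on $\mathcal M$. Only the former is random.

### 2.2 The Task–Source Relationship

The perturbation model is that of Anonymous (n.d.).

**Assumption 1 (Independent Perturbations).** *The sources are i.i.d. The rewards $r_{h,l}(s,a)$ and transition rows $\mathbb P_{h,l}(\cdot|s,a)$ are mutually independent over all $(s,a,h,l)$, with means $r_h(s,a)$ and $\mathbb P_h(\cdot|s,a)$.*

**Assumption 2 (Target Coverage).** *For all $(s,a,h)$, $\ d_h^*(s,a)\le \frac CL\sum_{l}\mu_{h,l}(s,a)$.*

When all sources share a behavior policy and initial distribution, Assumption 2 is ordinary single-policy concentrability.

Let $\mathfrak I(C,\kappa,\eta)$ be the class of instances satisfying both assumptions and
$$\mu_{h,l}(s)\le\kappa,\qquad \rho_{h,l}(a|s)\le1-\eta\qquad\text{for all }(s,a,h,l).$$
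The values $\kappa=1$ and $\eta=0$ impose no restriction. In (1), $1/0=\infty$.

**Miscellaneous.** The mean and variance of $f(s')$ for $s'\sim\mathbb P_h(\cdot|s,a)$ are $(\mathbb P_hf)(s,a)$ and $(\mathbb V_hf)(s,a)$, and $\mathbb B_hf:=r_h+\mathbb P_hf$. A triple $(s,a,h)$ is abbreviated $\omega$. The letter $c$ denotes a positive universal constant that may change between occurrences. For $\delta\in(0,1)$, put $\iota:=\log(8SAH/\delta)$.

## 3 The HetPEVI-Trim Algorithm

**Algorithm 1 (HetPEVI-Trim)**

1. Assign each source to an auxiliary or a main group by an independent fair coin. Let $N^{\rm aux}_\omega$ and $N^{\rm main}_\omega$ count the *sources* in each group whose data visit $\omega$.
2. Set $N_\omega:=\max\{0,\lfloor N^{\rm aux}_\omega/4-2\iota\rfloor\}$. If some $N_\omega>N_\omega^{\rm main}$, output any policy.
3. For each $\omega$, take the first $N_\omega$ main sources that visit it. From each, retain the reward and next state $(r,s')$ at $\omega$ in its first visiting trajectory.
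4. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$ and each $\omega=(s,a,h)$, set $\hat Q_h(s,a)=0$ if $N_\omega\le1$. Otherwise, let $\bar Y_\omega$ and $\hat v_\omega$ be the sample mean and unbiased sample variance of $r+\hat V_{h+1}(s')$, and set
$$\hat Q_h(s,a)=\max\{0,\bar Y_\omega-\Gamma_\omega\},\qquad \Gamma_\omega=\sqrt{\frac{2\hat v_\omega\iota}{N_\omega}}+\frac{7H\iota}{3(N_\omega-1)}.$$
Put $\hat V_h(s)=\max_a\hat Q_h(s,a)$.
5. Output the greedy policy $\hat\pi$.

**Technical Challenges.** Two issues arise with trajectories. First, the sources that reach a state at step $h+1$ are selected by their perturbations at step $h$. Fixing the sample sizes from auxiliary sources removes this dependence. Second, the number of sources visiting a triple has to be bounded using target quantities alone. This is where $K_{\rm eff}$ enters.

## 4 Theoretical Analysis

### 4.1 The Minimax Rate

**Theorem 1 (Lower Bound; Target Coverage).** *Let $H\ge16$, $S\ge8$, $A=2$, $C\ge10$, $\kappa\in[4/S,1]$ and $\eta\in[0,1/2]$. For all $K,L\ge1$,*
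$$\inf_{\hat\pi}\sup_{\mathfrak I(C,\kappa,\eta)}\mathbb E[\mathrm{Gap}(\hat\pi)]\ \ge\ c\min\Bigg\{H,\sqrt{\frac{CSH^3}{LK_{\rm eff}}}\Bigg\}.$$
*This holds even if the rewards and behavior policies are known. For $C=10$, all sources can share one behavior policy and start from $\xi$.*

The construction alternates mixing phases and decision phases. On the target, a mixing phase keeps the state spread out. In a source, the same phase is a composition of random maps, whose image has size $O(1+1/(\kappa t))$ on average after $t$ steps. Each source therefore reveals few of the subsequent decisions. The proof is in Appendix A.

**Theorem 2 (HetPEVI-Trim; Target Coverage).** *For every instance in $\mathfrak I(C,\kappa,\eta)$ and all $K,L\ge1$, with probability at least $1-\delta$,*
$$\mathrm{Gap}(\hat\pi)\le c\sqrt{\frac{CSH^3\iota}{LK_{\rm eff}}}.$$

The proof is in Appendix B. Since $K_{\rm eff}\le S$, choosing $\delta=1/(2L)$ gives the same bound in expectation. The two theorems thus match up to a logarithmic factor throughout the range of Theorem 1.

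### 4.2 Source Diversity and Action Randomization

**Corollary 1.** *Fix constants $B\ge4$ and $C\ge10$. Let $A=2$, $H\ge16$, $S\ge BH$, $\eta\in[0,1/2]$ and $\varepsilon\le cH$. The number of sources needed for expected gap $\varepsilon$ on $\mathfrak I(C,B/S,\eta)$ is*
$$\tilde\Theta\Big(\frac{H^3\min\{H,1/\eta\}}{\varepsilon^2}\Big).$$
*Necessity holds for every $K$, and sufficiency for $K\ge S/(B\tau)$.*

*Proof.* Here $K_{\rm eff}=\min\{K,S/(B\tau)\}$. Apply Theorems 1 and 2. ∎

At $\eta=0$ the requirement is $H^4/\varepsilon^2$, although the target occupancy is within a constant of being as spread out as possible. Constant randomization saves a factor of $H$ at the same coverage coefficient. With unperturbed sources, the worst-case rate shows no such effect.

**Remark 1 (Comparison).** Take $C=10$, $\eta=0$, $\kappa=4/S$ and $S\ge4H$. Lemma 3 gives $\mathbb E[L^\dagger]\le17L/H$ on the hard instances. The guarantee $\sqrt{H^4/L^\dagger}$ of Shi et al. (2023) then asks for order $H^5/\varepsilon^2$ sources, while Theorem 2 needs $\tilde O(H^4/\varepsilon^2)$.

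**Remark 2 (Interaction).** For $C=10$, Theorem 1 holds with $K=\infty$ even if the agent sees every source row reachable from $\xi$ under any actions. On these instances, unlimited online interaction with the sources cannot overcome the bound.

**Remark 3 (When Coalescence Is Harmless).** If $D_{h,l}\ge d_h^*/C^*$ almost surely for all $h,l$, the same algorithm has gap $\tilde O(\sqrt{C^*SH^3/(LK)}+\sqrt{H^3/L})$. Separately, if the rows are Dirichlet with parameters $\alpha\mathbb P_h(\cdot|s,a)$, Theorem 2 holds with $\tau$ replaced by $\min\{\tau,1+1/\alpha\}$. The full extra factor of $H$ therefore requires strong perturbations. Both claims are proved in Appendix B.3.

## 5 Extension to Dependent Perturbations

Shi et al. (2023) require independence only across sources and steps.

**Assumption 3 (Stepwise Independence).** *The pairs $(r_{h,l},\mathbb P_{h,l})$ are independent over $(h,l)$, identically distributed over $l$, and have mean $(r_h,\mathbb P_h)$.*

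**Theorem 3 (Dependent Perturbations).** *Replace Assumption 1 by Assumption 3 in the definition of $\mathfrak I(C,\kappa,\eta)$. Then Theorems 1 and 2 hold, in their stated ranges, with $K_{\rm eff}$ replaced by $1$. For the upper bound, the algorithm uses one trajectory per source.*

In the setting of Corollary 1, the requirement becomes $\tilde\Theta(SH^3/\varepsilon^2)$ for every $\eta$. Independence within a step is thus what removes the polynomial dependence on $S$. The proof is in Appendix C.

## 6 Conclusions

This work determined, up to a logarithmic factor, the minimax rate for learning a tabular MDP from trajectories of perturbed sources under target coverage. Coalescence limits the worth of each source. Spread-out occupancies and randomized actions slow it down, provided the rows are perturbed independently. Matching bounds for weak perturbations and for function approximation are not addressed here.

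## References

Anonymous (n.d.). Offline reinforcement learning from randomly perturbed data sources. Manuscript under double-blind review.

Azar, M. G., Munos, R., & Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.

Benjamini, I., Foxall, E., Gurel-Gurevich, O., Junge, M., & Kesten, H. (2016). Site recurrence for coalescing random walk. *Electronic Communications in Probability*, 21. arXiv:1510.04721.

Bertran, M., Martinez, N., Phielipp, M., & Sapiro, G. (2020). Instance-based generalization in reinforcement learning. *NeurIPS*.

Bramson, M. & Griffeath, D. (1980). Asymptotics for interacting particle systems on $\mathbb Z^d$. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 53.

Jin, Y., Yang, Z., & Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.

Kingman, J. F. C. (1982). The coalescent. *Stochastic Processes and their Applications*, 13.

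Li, G., Shi, L., Chen, Y., Chi, Y., & Wei, Y. (2022). Settling the sample complexity of model-based offline reinforcement learning. arXiv:2204.05275.

Maurer, A. & Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. arXiv:0907.3740.

Ng, A. Y. & Jordan, M. I. (2000). PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*.

Rashidinejad, P., Zhu, B., Ma, C., Jiao, J., & Russell, S. (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*.

Shi, C., Xiong, W., Shen, C., & Yang, J. (2023). Provably efficient offline reinforcement learning with perturbed data sources. *ICML*. arXiv:2306.08364.

Xie, T., Jiang, N., Wang, H., Xiong, C., & Bai, Y. (2021). Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. *NeurIPS*.

Xu, M., Xia, Z., Cai, T., Zhou, D., & Si, N. (2026). Learning sequential decisions from multiple sources via group-robust Markov decision processes. arXiv:2602.01825.

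## A Lower Bound Analysis

### A.1 Construction

Set
$$n=\lfloor S/3\rfloor,\quad b=\lceil1/\kappa\rceil,\quad T=\lfloor\tau/8\rfloor+2,\quad J=\lfloor H/(4T)\rfloor,\quad q=\frac1{4H}.$$
The hypotheses give $n\ge S/4$, $b\le n$ and $4T\le H$, and hence $H/8\le JT\le H/4$. Also,
$$(1-\eta)^T\ge(1-\eta)^2(1-\eta\tau/8)\ge7/32.\tag{2}$$
The parameter $\Delta\in(0,1/2]$ is chosen in Appendix A.3.

**Target MDP.** For each $i\in[n]$ there is an *active* state $x_i$, a *paused* state $y_i$ and a *failed* state $z_i$. Any remaining states are unreachable. The reward is $1$ at active states and $0$ elsewhere. The initial distribution $\xi$ is uniform on $x_1,\dots,x_b$.

The first $2JT\le H/2$ steps form $J$ blocks. Each block has $T$ *mixing* steps followed by $T$ *decision* steps. The unknown parameter $\theta$ has one bit $\theta_{h,i}$ for each decision step $h$ and each $i\in[n]$. The actions are $0$ and $1$.

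- At a mixing step, action $0$ sends $x_i$ to a uniform state among $x_1,\dots,x_b$. At the last mixing step of a block, the range is $x_1,\dots,x_n$ instead.
- At a mixing step, action $1$ sends $x_i$ to $y_i$.
- At a decision step $h$, action $\theta_{h,i}$ sends $x_i$ to $z_i$ with probability $q(1-\Delta)$. The other action does so with probability $q(1+\Delta)$. Otherwise the state stays at $x_i$.
- At the last step of a block, $y_i$ moves to $x_i$.
- All other transitions are self-loops.

**Data source generation.** Each source row is a point mass at an independent draw from the corresponding target row. Rewards are unperturbed. This satisfies Assumption 1.

**Behavior policy.** At active states during mixing steps, $\rho$ takes action $1$ with probability $\eta$. Everywhere else it is uniform, so no action has probability above $1-\eta$. All sources use $\rho$. The first $L_0=\lceil10L/C\rceil\le L$ sources start from $\xi$. The others start uniformly on the failed states, and their data carry no information about $\theta$.

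### A.2 Properties of the Construction

**Lemma 1.** *The policy $\pi^*$ that plays $\theta_{h,i}$ at $x_i$ in decision steps, and $0$ elsewhere, is optimal. Every policy $\pi$ satisfies*
$$\mathrm{Gap}(\pi)\ge\frac{\Delta}{8n}\sum_{h\text{ decision}}\ \sum_{i\in[n]}\pi_h(1-\theta_{h,i}|x_i).$$

*Proof.* Let $\pi^0$ agree with $\pi$, except that it plays $0$ at active states during mixing steps. Put $U_t=\min_iV_t^{\pi^0}(x_i)$. Then
$$U_t\ge1+(1-2q)U_{t+1}\ge U_{t+1}.\tag{3}$$
Let $h$ be a mixing step and $h'$ the first step after its block. The value $V_{h'}^{\pi^0}(x_i)$ does not depend on $i$, because at step $h'$ either the index is redrawn or the blocks have ended. Hence
$$Q_h^{\pi^0}(x_i,1)=1+U_{h'}\le1+U_{h+1}\le Q_h^{\pi^0}(x_i,0).$$
Backward induction gives $V^\pi\le V^{\pi^0}$. Among policies that never pause, $\pi^*$ maximizes the probability of being active at every step. It is therefore optimal.

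At least $H/2$ steps follow the last block. By (3) applied to $\pi^*$, $V^*_{h+1}(x_i)\ge H/2$ at each decision step $h$. A wrong decision thus lowers $Q_h^*$ by at least $2q\Delta\cdot H/2=\Delta/4$. The policy $\pi^0$ occupies $x_i$ at such a step with probability at least $(1-2q)^{H/4}/n\ge1/(2n)$. The claim follows from
$$\mathrm{Gap}(\pi)\ge\mathrm{Gap}(\pi^0)=\sum_h\mathbb E_{\pi^0}\big[V_h^*(s_h)-Q_h^*(s_h,a_h)\big].\qquad∎$$

**Lemma 2.** *Every constructed instance belongs to $\mathfrak I(C,\kappa,\eta)$.*

*Proof.* Let $\mu$ be the target occupancy of $(\rho,\xi)$. Under $\rho$, an active state pauses with probability $\eta$ at a mixing step and fails with probability $q$ at a decision step. Neither probability depends on its index. Given the sequence of state types, the current index is therefore uniform on $[b]$ or on $[n]$. Thus $\mu_h(s)\le1/b\le\kappa$. The uninformative sources have occupancy at most $1/n\le\kappa$.

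Next we show $d_h^*(s)\le5\mu_h(s)$. This is clear for $h=1$. For $h>1$, consider the latest block that began before step $h$. Take the event that $\rho$ has not failed so far and has not paused in this block. By (2), its probability is at least
$$(1-q)^{H/4}(1-\eta)^T\ge\tfrac{15}{16}\cdot\tfrac7{32}>\tfrac15.$$
On this event, the state has the same uniform law as an active state under $\pi^*$. This proves the inequality at active states. At failed states, summing over earlier decision steps $t$ gives
$$d_h^*(z_i)=\sum_tq(1-\Delta)d_t^*(x_i)\le5\sum_tq\mu_t(x_i)=5\mu_h(z_i).$$
Paused states are never visited by $\pi^*$.

Finally, $\rho$ plays the action of $\pi^*$ with probability at least $1/2$. Hence $d_h^*(s,a)\le10\mu_h(s,a)\le C(L_0/L)\mu_h(s,a)$. ∎

**Lemma 3 (Coalescence).** *At any decision step, the expected number of active states reachable in a source, under any actions, is at most $1+16/(\kappa\tau)$. The expected number visited by its dataset is at most $17K_{\rm eff}$.*

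*Proof.* A trajectory that is active at a decision step played $0$ throughout the mixing phase of that block. Let $R_t$ be the size of the image of $\{x_1,\dots,x_n\}$ under the first $t$ action-$0$ maps of the block. Later steps in the block cannot increase the number of reachable active states, so it suffices to bound $\mathbb ER_{T-1}$.

We have $1\le R_1\le b$, so the case $b=1$ is immediate. Let $b\ge2$. For $1\le t\le T-2$, independence of the rows gives
$$\mathbb E[R_{t+1}|R_t]=b\big(1-(1-1/b)^{R_t}\big).$$
Put $\beta_t=(\mathbb ER_t-1)/(b-1)$. Jensen's inequality and $(1-1/b)^{b-1}\ge e^{-1}$ give
$$\beta_{t+1}\le1-(1-1/b)^{(b-1)\beta_t}\le1-e^{-\beta_t}\le\frac{2\beta_t}{2+\beta_t}.$$
Since $\beta_1\le1$, induction yields $\beta_t\le2/(t+1)$. Therefore
$$\mathbb ER_{T-1}\le1+\frac{2(b-1)}T\le1+\frac{16}{\kappa\tau}.$$
A dataset also visits at most $K$ states per step, which gives the second claim. ∎

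### A.3 Proof of Theorem 1

We use Assouad's method. Let $\mathbf P_\theta$ be the law of the data, and let $\theta^{h,i}$ be $\theta$ with bit $(h,i)$ flipped. Reveal the following for each source, in order:

1. its trajectories up to their states at step $h$;
2. both source rows at $(x_i,h)$, if some trajectory is at $x_i$;
3. the rest of its trajectories.

The law of the first part and the conditional law of the third part are the same under $\theta$ and $\theta^{h,i}$. When present, the second part consists of two independent Bernoulli variables whose parameters $q(1\pm\Delta)$ are exchanged by the flip. Since $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, it contributes at most $32q\Delta^2=8\Delta^2/H$.

The chain rule, data processing and Lemma 3 now give, for every $\theta$ and decision step $h$,
$$\frac1n\sum_{i\in[n]}\mathrm{KL}(\mathbf P_\theta\|\mathbf P_{\theta^{h,i}})\le\frac{136\,\Delta^2L_0K_{\rm eff}}{nH}.\tag{4}$$
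Choose
$$\Delta=\min\Bigg\{\frac12,\sqrt{\frac{nH}{272L_0K_{\rm eff}}}\Bigg\}.$$
By Pinsker's and Jensen's inequalities, the total variation distances average at most $1/2$ over $i$. For any algorithm,
$$\mathbb E_\theta[\hat\pi_h(1-\theta_{h,i}|x_i)]+\mathbb E_{\theta^{h,i}}[\hat\pi_h(\theta_{h,i}|x_i)]\ge1-\mathrm{TV}(\mathbf P_\theta,\mathbf P_{\theta^{h,i}}).$$
For uniform $\theta$, the average probability of a wrong decision is thus at least $1/4$. There are at least $H/8$ decision steps, so Lemma 1 bounds the average gap below by $H\Delta/256$.

If $10L\ge C$, then $L_0\le20L/C$, and the theorem follows from $n\ge S/4$. Otherwise $L_0=1$. Since $K_{\rm eff}\le n$, we then have $\Delta\ge1/\sqrt{17}$, and the average gap is at least $cH$. ∎

For Remark 2, expose all reachable rows one step at a time. The two rows at $(x_i,h)$ are exposed only if $x_i$ is reachable, and this is determined by earlier rows. The first claim of Lemma 3 then gives (4) with $K=\infty$.

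## B Upper Bound Analysis

### B.1 From Target Coverage to Source Coverage

**Lemma 4.** *For every instance in $\mathfrak I(C,\kappa,\eta)$ and all $(s,a,h,l)$,*
$$\mathbb E[D_{h,l}(s)^2]\le\kappa\tau\,\mu_{h,l}(s),\qquad \mathbf P\big(\text{dataset }l\text{ visits }(s,a,h)\big)\ge\tfrac12K_{\rm eff}\,\mu_{h,l}(s,a).$$

*Proof.* Fix $(s,h,l)$ and drop $l$ from $\rho$, $\mu$ and $D$. Define the target transition operator
$$(\mathbb T_tf)(x)=\sum_a\rho_t(a|x)(\mathbb P_tf)(x,a),$$
so that $\mu_t\mathbb T_t=\mu_{t+1}$. Let $u_t(x)\in[0,1]$ be the probability, within the source, of reaching $s$ at step $h$ from $x$ at step $t$. Thus
$$u_h=\mathbb 1_{\{s\}},\qquad u_t(x)=\sum_a\rho_t(a|x)(\mathbb P_{t,l}u_{t+1})(x,a).$$

Condition on the source kernels at steps $t+1,\dots,h-1$. The variables $u_t(x)$ are then independent over $x$, with means $(\mathbb T_tu_{t+1})(x)$. Denote their conditional variances by $v_t(x)$. It follows that $M_t:=\sum_x\mu_t(x)u_t(x)$ is a martingale as $t$ decreases, with $M_h=\mu_h(s)$ and $M_1=D_h(s)$. Writing $w_t:=\mathbb E\sum_x\mu_t(x)v_t(x)$, we obtain
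$$\mathbb E[D_h(s)^2]=\mu_h(s)^2+\sum_{t<h}\mathbb E\sum_x\mu_t(x)^2v_t(x)\le\kappa\mu_h(s)+\kappa\sum_{t<h}w_t.\tag{5}$$

We bound the last sum in two ways. Let $e_t:=\mathbb E\sum_x\mu_t(x)u_t(x)^2$. Then $e_t\le\mathbb EM_t=\mu_h(s)$, and
$$e_t-w_t=\mathbb E\sum_x\mu_t(x)(\mathbb T_tu_{t+1})(x)^2\ge0.$$
This gives the first bound, $\sum_{t<h}w_t\le(H-1)\mu_h(s)$.

For the second, Jensen's inequality shows that for fixed $f$,
$$\mathrm{Var}\big((\mathbb P_{t,l}f)(x,a)\big)\le(\mathbb V_tf)(x,a).\tag{6}$$
Independence across actions then yields
$$v_t(x)\le\sum_a\rho_t(a|x)^2(\mathbb V_tu_{t+1})(x,a)\le(1-\eta)\big[(\mathbb T_tu_{t+1}^2)(x)-(\mathbb T_tu_{t+1})(x)^2\big].$$
Averaging gives $w_t\le(1-\eta)(e_{t+1}-e_t+w_t)$, that is,
$$\eta w_t\le(1-\eta)(e_{t+1}-e_t).$$
For $\eta>0$ this telescopes to $\sum_{t<h}w_t\le(1/\eta-1)\mu_h(s)$. In all cases the sum is at most $(\tau-1)\mu_h(s)$, and (5) proves the first claim.

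Let $X$ count the visits to $(s,a,h)$. Given the source, $X$ is binomial with parameters $K$ and $\rho_h(a|s)D_h(s)$. Hence $\mathbb EX=K\mu_h(s,a)$ and $\mathbb EX^2\le(K+K^2\kappa\tau)\mu_h(s,a)$. By Cauchy–Schwarz,
$$\mathbf P(X>0)\ge\frac{\mu_h(s,a)}{1/K+\kappa\tau}.$$
The first trajectory alone gives $\mathbf P(X>0)\ge\mu_h(s,a)$. Together these prove the second claim. ∎

### B.2 Good Event

Let $m_\omega$ be the expected number of sources whose data visit $\omega$. A sum $N$ of independent Bernoulli variables with mean $\nu$ satisfies $\mathbb Ee^N\le e^{2\nu}$ and $\mathbb Ee^{-N}\le e^{-\nu/2}$. Both $N_\omega^{\rm aux}$ and $N_\omega^{\rm main}$ are such sums, with $\nu=m_\omega/2$. By Markov's inequality, except with probability $3SAHe^{-\iota}$, all $\omega$ satisfy
$$m_\omega/4-\iota\le N_\omega^{\rm aux}\le m_\omega+\iota,\qquad N_\omega^{\rm main}\ge m_\omega/4-\iota.$$
Consequently,
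$$m_\omega/16-4\iota\le N_\omega\le N_\omega^{\rm main}.\tag{7}$$

Let $\lambda_\omega$ be the law of one observation $(r,s')$ at $\omega$ in a fresh source. Under this law, $r$ has mean $r_h(s,a)$ and $s'\sim\mathbb P_h(\cdot|s,a)$. For the analysis, fill any shortage in step 2 with independent draws from $\lambda_\omega$. This padded algorithm agrees with Algorithm 1 whenever (7) holds.

**Lemma 5.** *Given the coins and the auxiliary data, all retained and padded samples are mutually independent, and those at $\omega$ have law $\lambda_\omega$.*

*Proof.* Condition further on the main trajectories up to their actions at step $h$, and on the padding at earlier steps. This determines all earlier samples and which visits are retained at step $h$. The main sources' step-$h$ rewards and rows are independent of this information. Distinct retained visits use distinct triples $(l,s,a)$, so their rewards and rows are independent. The conditional law of the step-$h$ samples is therefore the product of the measures $\lambda_\omega^{\otimes N_\omega}$. This law does not depend on the additional conditioning. Induction over $h$ completes the proof. ∎

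We use Theorems 4 and 10 of Maurer & Pontil (2009) in the following form. Take $N\ge2$ i.i.d. variables in $[0,H]$ with variance $v$, sample mean $\bar Y$ and unbiased sample variance $\hat v$. With probability at least $1-5e^{-\iota}$,
$$|\bar Y-\mathbb EY|\le\sqrt{\frac{2\hat v\iota}{N}}+\frac{7H\iota}{3(N-1)},\qquad \sqrt{\hat v}\le\sqrt v+H\sqrt{\frac{2\iota}{N-1}}.$$

By induction, $0\le\hat V_h\le H-h+1$. By Lemma 5, $\hat V_{h+1}$ is conditionally independent of the step-$h$ samples, so these inequalities apply. Define
$$\zeta_\omega:=(\mathbb B_h\hat V_{h+1})(s,a)-\hat Q_h(s,a),\qquad v_\omega:=\mathrm{Var}_{\lambda_\omega}\big(r+\hat V_{h+1}(s')\big).$$
With probability at least $1-8SAHe^{-\iota}=1-\delta$, both (7) and
$$0\le\zeta_\omega\le c\Big(\sqrt{\frac{v_\omega\iota}{m_\omega}}+\frac{H\iota}{m_\omega}\Big)\tag{8}$$
hold for all $\omega$, where the upper bound is infinite if $m_\omega=0$. The lower bound holds because $\hat Q_h$ is zero or a valid lower confidence bound. If $m_\omega\ge128\iota$, the upper bound follows from $\zeta_\omega\le2\Gamma_\omega$ and $N_\omega\ge m_\omega/32$. Otherwise it follows from $\zeta_\omega\le H$.

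### B.3 Suboptimality Gap

*Proof of Theorem 2.* Work on the good event, and set
$$Z:=\sum_\omega d^*_\omega\zeta_\omega,\qquad W:=\iota\sum_{\omega:\,d^*_\omega>0}\frac{d^*_\omega}{m_\omega}.$$
Since $\zeta\ge0$, induction gives $\hat V\le V^{\hat\pi}$. Along a target trajectory of $\pi^*$, write $\zeta_h$ for the error at $(s_h,a_h,h)$ and $p_h$ for $(\mathbb P_h\hat V_{h+1})(s_h,a_h)$. Greediness gives
$$\hat V_h(s_h)\ge r_h(s_h,a_h)+p_h-\zeta_h.\tag{9}$$
Taking expectations and summing over $h$ yields $\mathrm{Gap}(\hat\pi)\le Z$.

Inequality (9) also shows that $\hat V_h(s_h)-p_h+\zeta_h\ge0$. Using $\hat V_{H+1}=0$,
$$\begin{aligned}\sum_h\mathbb E_{\pi^*}[(\mathbb V_h\hat V_{h+1})(s_h,a_h)]&\le\sum_h\mathbb E_{\pi^*}[\hat V_h(s_h)^2-p_h^2]\\&\le2H\sum_h\mathbb E_{\pi^*}[\hat V_h(s_h)-p_h+\zeta_h]\le2H(H+Z).\end{aligned}$$
Since $v_\omega\le2+2(\mathbb V_h\hat V_{h+1})(s,a)$, we get $\sum_\omega d^*_\omega v_\omega\le6H(H+Z)$. By (8) and Cauchy–Schwarz,
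$$Z\le c\sqrt{H(H+Z)W}+cHW,$$
so $Z\le cH(\sqrt W+W)$. The gap never exceeds $H$, and therefore
$$\mathrm{Gap}(\hat\pi)\le cH\sqrt W.\tag{10}$$

Lemma 4 and Assumption 2 give $m_\omega\ge LK_{\rm eff}d^*_\omega/(2C)$. At most $SH$ triples have $d^*_\omega>0$, so $W\le2CSH\iota/(LK_{\rm eff})$. Substituting into (10) proves the theorem. ∎

*Proof of Remark 3.* Suppose $D_{h,l}\ge d_h^*/C^*$ almost surely. The inequality $1-(1-x)^K\ge Kx/(1+Kx)$ gives $d^*_\omega/m_\omega\le(d^*_\omega+C^*/K)/L$. Thus $W\le\iota(H+C^*SH/K)/L$, and (10) proves the first claim.

For Dirichlet rows, the left side of (6) equals $(\mathbb V_tf)(x,a)/(1+\alpha)$. The proof of Lemma 4 then applies with $1-\eta$ replaced by $(1-\eta)/(1+\alpha)$, which proves the second claim. ∎

## C Dependent Perturbations

*Proof of Theorem 3.* For the lower bound, keep the targets and behavior policies of Appendix A. In each source, draw a single destination at each mixing step and use it for all rows $(x_i,0)$. Keep the decision rows independent. Assumption 3 holds. Lemmas 1 and 2 are otherwise unaffected, because their proofs concern only the target. At most one active state is now reachable at a decision step. Hence (4), and the rest of Appendix A.3, hold with $K_{\rm eff}=1$.

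For the upper bound, keep one trajectory per source. Independence across steps makes its state-action sequence distributed as on the target. Thus $m_\omega=\sum_l\mu_{h,l}(s,a)\ge Ld^*_\omega/C$. Distinct retained samples at a step now come from distinct sources, so Lemma 5 holds under Assumption 3. The derivation of (10) uses no other independence within a step. Since $W\le CSH\iota/L$, the claim follows. ∎
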